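# Sharp Rounding Error Bounds for Mixed Precision Tall-and-Skinny QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for Tall-and-Skinny QR (TSQR) contain the product of the number of columns $n$ and the depth $L$ of the reduction tree. We show that the sum $n+L$ suffices. Suppose that Householder transformations are applied one at a time with unit round-off $u_l$, inner products are accumulated from left to right with unit round-off $u_h\le u_l$, and the leaves have $m_0\ge n\ge 2$ rows. Then the columnwise backward error is $O(B)$, where $B=(n+L)u_l+n(m_0+L)u_h$. For balanced and flat trees, explicit matrices attain this order. The case $L=0$ shows that the classical $O(mnu)$ bound for Householder QR is sharp. We also show that the smallest worst-case error over all data-independent elimination orders is of order $\big(n+\log m/\log(3u_l/u_h)\big)u_l$. The results assume binary round-to-nearest arithmetic without underflow or overflow, and that the quantities above are smaller than an explicit constant.

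## 1. Introduction

In half precision, a modest factor in a rounding error bound can decide which of two algorithms appears safe to use. It is then important to know whether that factor belongs to the algorithm or to its analysis.

Yang, Fox, and Sanders [12] met this difficulty for the QR factorization of an $m\times n$ matrix. They analyzed Householder QR (HQR) and Tall-and-Skinny QR (TSQR) [5] in a mixed precision setting, where inner products are accumulated in high precision and everything else is done in low precision. Their columnwise bound for HQR has a low precision term of order $nu_l$. For TSQR with $L$ levels, which they call `mpTSQR2`, the term is of order $(L+1)nu_l$. Each level of the tree thus appears to cost as much accuracy as a whole factorization. Yet TSQR was the more accurate algorithm in some of their experiments. We ask whether the product $nL$ can occur at all.

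Our main finding is that it cannot. The algorithm needs no modification, and its worst-case backward error is at most a constant times

$$B=(n+L)u_l+n(m_0+L)u_h, \tag{1.1}$$

where $m_0$ is the number of rows in a leaf. More precisely, we prove the following for $n\ge2$, in the arithmetic of section 2.

1. If $B\le 1/100$, the backward error is at most $70B$ for every binary tree (Theorem 4.2). For balanced and flat trees, some full rank matrix has backward error at least $B/750$ (Theorem 5.5). This includes HQR.
2. If $3\le n\le m_0\le u_l/u_h$ and $n^{1/2}B\le 1/100$, the worst-case loss of orthogonality in the Frobenius norm is of order $n^{1/2}(n+L)u_l$ (Theorem 5.7).
3. Among all data-independent orders of Householder eliminations, the smallest worst-case backward error is of order $\big(n+\log m/\log(3u_l/u_h)\big)u_l$, provided this quantity is at most $1/500$ (Theorem 5.8). In that range TSQR is optimal up to a constant whenever $L\le n$ and $m_0\le u_l/u_h$.

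The lower bounds concern the errors that round-to-nearest actually commits on explicit inputs. We have not optimized the constants.

The analysis of HQR goes back to Wilkinson [11]; see also [7, Chapter 19]. TSQR was analyzed in uniform precision by Mori, Yamamoto, and Zhang [10], whose bound we also improve. Connolly and Higham [3] give probabilistic bounds for HQR, and Benner et al. [1] treat mixed precision variants with partitioned columns.

Our upper bound combines two known ingredients. One is Gentleman's observation that rotations on disjoint rows should be charged only once [6], [7, section 19.6]. The other is the sparsity of the Householder vectors of two stacked triangles, which is used in [5] to save arithmetic. Together they show that the levels of TSQR overlap, much as the tasks of a tiled factorization do [2]. We have not found this consequence, or the matching lower bounds, in the literature.

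Sections 2 and 3 describe the arithmetic and the algorithms. The upper bounds are in section 4 and the worst-case matrices are in section 5.

## 2. Background: Build up to the error of one Householder transformation

Table 1 collects the notation. Unmarked norms are 2-norms.

| Symbol | Definition | Section |
|---|---|---|
| $e_i$, $\mathbf 1$, $\lvert A\rvert$ | Cardinal vector, vector of ones, entrywise absolute value | 2, 5 |
| $u_l$, $u_h$, $M$ | Low and high precision unit round-offs, and $M=u_l/u_h$ | 2 |
| $\omega_d$ | $u_l+du_h$ | 2 |
| $\eta(A)$, $\mathcal E$ | Columnwise backward error, and its worst case | 3 |
| $m_0$, $L$, $L_1$ | Rows per leaf, depth of the tree, depth of its first leaf | 3 |
| $\epsilon_l$, $\epsilon_h$ | Powers of two near $\sqrt{u_l}$ and $\sqrt{u_h}$ | 5 |

*Table 1. Notation.*

### 2.1. The mixed precision setting

Let $\mathbb F_l\subseteq\mathbb F_h$ be binary floating point systems with unit round-offs $u_h\le u_l\le 1/100$. The maps $\mathrm{fl}_l$ and $\mathrm{fl}_h$ round to nearest, with ties to even. The exponent range is unbounded, so there is no underflow or overflow. Note that $M=u_l/u_h$ is a positive integer.

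The computed inner product of $x,y\in\mathbb F_l^d$ is

$$\langle x,y\rangle=\mathrm{fl}_l(s_d),\qquad s_0=0,\quad s_i=\mathrm{fl}_h\big(s_{i-1}+\mathrm{fl}_h(x_iy_i)\big).$$

All other operations are rounded to $\mathbb F_l$. If $u_h\le u_l^2$, the products $x_iy_i$ are exact and this is the level-2 BLAS setting of [12]. If $u_h=u_l=u$, it is ordinary uniform precision.

### 2.2. Rounding error of a Householder transformation

We use the Householder (HH) transformation of [12]. For $0\ne x\in\mathbb F_l^d$, with $\operatorname{sign}(0)=1$, it computes

$$\sigma=-\operatorname{sign}(x_1)\,\mathrm{fl}_l\big(\sqrt{\langle x,x\rangle}\big),\quad w=\mathrm{fl}_l(x_1-\sigma),\quad \beta=\mathrm{fl}_l(-w/\sigma),\quad v_1=1,\quad v_i=\mathrm{fl}_l(x_i/w)\ \ (i>1). \tag{2.1}$$

For $x=0$ we set $\sigma=\beta=0$ and $v=e_1$, which gives the identity. The vector $x$ is overwritten by $\sigma e_1$. Any other vector $y$ is mapped to $z$, where

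$$\tau=\mathrm{fl}_l\big(\beta\langle v,y\rangle\big),\qquad z_i=\mathrm{fl}_l\big(y_i-\mathrm{fl}_l(\tau v_i)\big). \tag{2.2}$$

The following is a version of the estimate in [12, section 4.1.1] with an explicit constant.

**Lemma 2.1.** *Let $\omega_d\le1/100$, and let $P$ be the exact HH matrix of $x$, with $P=I$ if $x=0$. Then*

$$\|\sigma e_1-Px\|\le35\,\omega_d\|x\|,\qquad \|z-Py\|\le35\,\omega_d\|y\|.$$

*Proof.* Let $x\neq0$ and $\omega=\omega_d$. Say that a computed quantity has index $a$ if it equals its exact value times $e^\theta$ with $|\theta|\le1.02a$. A rounding adds $u_l$ or $u_h$ to the index. Indices add in products and quotients and are halved by square roots. A sum of terms of one sign has at most the largest index of its terms.

Hence $\langle x,x\rangle$, $\sigma$, $w$, $\beta$, and $v_i$ have indices

$$\omega,\qquad \tfrac{\omega}{2}+u_l,\qquad \tfrac{\omega}{2}+2u_l,\qquad \omega+4u_l,\qquad \tfrac{\omega}{2}+3u_l,$$

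respectively. This gives the first bound.

The number $\mathrm{fl}_l(\tau v_i)$ is a sum over $j$ of computed terms $\beta v_iv_jy_j$, each of index at most $3\omega+12u_l\le15\omega$. Each term therefore has relative error at most $e^{15.3\omega}-1\le16.6\omega$. The exact quantities satisfy $\beta\|v\|^2=2$, so the vector subtracted in (2.2) has error at most $33.2\,\omega\|y\|$. The subtraction adds at most $1.34\,u_l\|y\|$. ∎

## 3. Algorithms and existing error bounds

### 3.1. Elimination schemes and HQR

A *step* is a pair $(k,S)$, where $k\le n$ is a column index and $S$ is an ordered list of distinct rows. The first row of $S$ is the *pivot*, and $|S|$ is the *size* of the step. The step forms (2.1) from $x=A[S,k]$, overwrites $A[S,k]$ by $\sigma e_1$, and applies (2.2) to $A[S,j]$ for each $j>k$.

Every row has a *stage*, which is initially 1. A step $(k,S)$ is allowed when all rows of $S$ are at stage $k$. Its pivot stays at stage $k$ and its other rows move to stage $k+1$. A row at stage $k$ is thus zero in columns $1,\dots,k-1$.

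An *elimination scheme* for $m\times n$ matrices, $m\ge n$, is a sequence of allowed steps, fixed independently of the data, that leaves exactly one row $\pi_k$ at stage $k$ for each $k\le n$. Rows $\pi_1,\dots,\pi_n$ form the triangular factor $\hat R$. The thin factor $\hat Q$ is obtained by applying the stored transformations in reverse order to $[e_{\pi_1},\dots,e_{\pi_n}]$, using (2.2). HQR is the scheme with steps $(k,(k,\dots,m))$ for $k=1,\dots,n$.

We use two simple facts throughout.

* **Reordering.** Steps on disjoint rows commute exactly in floating point arithmetic. Any reordering that preserves the order of the steps on each row gives the same $\hat Q$ and $\hat R$. In particular, the steps may be sorted by column.
* **Leading columns.** After sorting, it is clear that the first $j$ columns of $\hat R$ and $\hat Q$ depend only on the first $j$ columns of $A$. An example may therefore specify only some linearly independent leading columns. It can be completed to full rank with cardinal vectors.

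The columnwise backward error is

$$\eta(A)=\min_{Q^\top Q=I_n}\ \max_j\ \frac{\|(A-Q\hat R)e_j\|}{\|Ae_j\|}.$$

The *worst-case error* $\mathcal E$ of a scheme is the supremum of $\eta(A)$ over full rank $A\in\mathbb F_l^{m\times n}$.

### 3.2. Block HQR with partitioned rows: TSQR

#### 3.2.1. TSQR: Algorithm

Partition the rows into blocks of $m_0\ge n$ rows, and assign the blocks to the leaves of an ordered binary tree of depth $L$. Each leaf runs HQR on its block. Each internal node stacks the triangular factors of its two children, first child on top, and runs HQR on the $2n\times n$ result. We call this a *merge*. The factor $\hat Q$ is formed by applying the stored transformations from the root down to the leaves.

The algorithm `mpTSQR2` of [12] uses the balanced tree, for which $m=2^Lm_0$. The flat tree merges the accumulated triangle, on top, with one new leaf at a time. In both cases the depth $L_1$ of the first leaf equals $L$.

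#### 3.2.2. A single merge

For $n=3$, the stacked matrix and its HH vectors have the patterns

$$\begin{bmatrix}\times&\times&\times\\0&\times&\times\\0&0&\times\\ \hline \times&\times&\times\\0&\times&\times\\0&0&\times\end{bmatrix},\qquad \begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\ \hline \times&\times&\times\\0&\times&\times\\0&0&\times\end{bmatrix}.$$

This structure [5] survives rounding, even in a code that treats the stacked matrix as dense.

**Lemma 3.1.** *Step $k$ of a merge gives the same floating point results as the step whose list is row $k$ of the top triangle followed by rows $1,\dots,k$ of the bottom triangle.*

*Proof.* By induction, the earlier steps have not changed rows $k+1,\dots,n$ of either triangle. These rows vanish in column $k$, so the corresponding entries of $v$ are zero. They contribute exact zeros to the inner products, and (2.2) leaves them unchanged. ∎

If each triangle is stored in the first $n$ rows of the first leaf below its node, Lemma 3.1 exhibits TSQR as an elimination scheme.

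#### 3.2.3. TSQR: Existing bounds

The analyses in [10, 12] charge one full HQR to each level. They give columnwise bounds of order

$$n(m_0+nL)u\qquad\text{and}\qquad (L+1)nu_l+n(m_0+nL)u_h \tag{3.1}$$

in uniform and mixed precision, respectively. The second bound is the one derived in [12, section 4.1.3]. The summary table of [12] omits the factor $n$ from its low precision term, but Proposition 5.2 shows that a term $nu_l$ is unavoidable.

## 4. Mixed precision error analysis

### 4.1. Steps on disjoint rows

A *schedule* assigns a time in $\{1,\dots,D\}$ to each step, so that the times of the steps on any one row strictly increase. It is only a device for the analysis, and the steps need not be executed in that order. The next lemma is Gentleman's argument [6] for steps of any size.

**Lemma 4.1.** *Suppose a scheme has a schedule in which the steps at time $t$ have size at most $d_t$, where $\omega_{d_t}\le1/100$. Put $\Delta=\exp\big(35\sum_t\omega_{d_t}\big)-1$. Then for every $A\in\mathbb F_l^{m\times n}$ there is a $Q$ with orthonormal columns such that*

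$$\|(A-Q\hat R)e_j\|\le\Delta\|Ae_j\|,\qquad \|(\hat Q-Q)e_j\|\le\Delta,\qquad j=1,\dots,n. \tag{4.1}$$

*Proof.* Reorder the steps by time. The steps at time $t$ act on disjoint lists $S$. Let $G_t$ be the symmetric orthogonal matrix that equals the matrix $P$ of Lemma 2.1 on each such list and the identity elsewhere.

Let $y^{(t)}$ be column $j$ of the working array after time $t$. Lemma 2.1 applies to a step $(k,S)$ with $k\le j$. If $k>j$, then $y^{(t-1)}[S]=0$ and the step commits no error in this column. The errors have disjoint supports, so

$$\|y^{(t)}-G_ty^{(t-1)}\|^2\le(35\omega_{d_t})^2\sum_S\|y^{(t-1)}[S]\|^2\le(35\omega_{d_t})^2\|y^{(t-1)}\|^2.$$

Induction gives

$$\|y^{(D)}-G_D\cdots G_1y^{(0)}\|\le\Big(\prod_t(1+35\omega_{d_t})-1\Big)\|y^{(0)}\|\le\Delta\|y^{(0)}\|.$$

This is the first bound, with $Q=G_1\cdots G_D[e_{\pi_1},\dots,e_{\pi_n}]$. The second follows from the same argument with the times reversed and starting vector $e_{\pi_j}$. ∎

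### 4.2. TSQR: Rounding error analysis

Row $k$ of a triangle is complete after step $k$ of the node that produces it. The parent does not use that row before its own step $k$. A parent can therefore run just one step behind its children.

**Theorem 4.2.** *Consider TSQR on any binary tree of depth $L$, with $2\le n\le m_0$ and $\omega_{m_0+1}\le1/100$. Let $B$ be as in (1.1). Then (4.1) holds with $\Delta=e^{52.5B}-1$. In particular, if $B\le1/100$, then (4.1) holds with $\Delta=70B$.*

*Proof.* Let $\lambda(\nu)$ be the height of node $\nu$, which is $0$ at the leaves and $L$ at the root. Give step $k$ of node $\nu$ the time

$$\lambda(\nu)+k.$$

To see that this is a schedule, follow one row. Within a node its times increase. Suppose it passes from a node $\nu$ to the parent $\nu'$ as row $k$ of a triangle. Its last step in $\nu$ is step $k$, where it is the pivot. By Lemma 3.1, its first step in $\nu'$ is also step $k$. Since $\lambda(\nu')>\lambda(\nu)$, the time increases here as well.

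Leaf steps have size at most $m_0$ and occur at times at most $n$. Merge steps have size at most $n+1$. We may thus take $d_t=m_0+1$ for $t\le n$ and $d_t=n+1$ for $n<t\le n+L$. Then

$$\sum_t\omega_{d_t}=(n+L)u_l+\big(n(m_0+1)+L(n+1)\big)u_h\le\tfrac32B,$$

and Lemma 4.1 applies.

If $B\le1/100$, then $\omega_{m_0+1}\le B\le 1/100$ holds automatically. Convexity gives $e^{52.5B}-1\le100(e^{0.525}-1)B\le70B$. ∎

The quantities measured in [12] are bounded in the usual way. From (4.1) we have $\|\hat Q-Q\|_F\le n^{1/2}\Delta$, and hence

$$\|\hat Q^\top\hat Q-I\|_F\le2n^{1/2}\Delta+n\Delta^2,\qquad \|A-\hat Q\hat R\|_F\le\big(\Delta+n^{1/2}\Delta(1+\Delta)\big)\|A\|_F. \tag{4.2}$$

### 4.3. A greedy scheme with wide steps

A step of size $3M$ has $\omega_{3M}=4u_l$, so its bound is comparable to that of a step of size 2. This suggests widening the greedy Givens ordering of [4, 9]. Put $d=3M$. In each round, and for each $k\le n$, split the rows that begin the round at stage $k$ into groups of $d$, with at most one smaller group. Apply one step to each group.

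**Lemma 4.3.** *The first $\lfloor3(n+\log_dm)\rfloor+1$ rounds form an elimination scheme.*

*Proof.* Let $N_k(t)$ count the rows at stages at most $k$ after $t$ rounds, with $N_0=0$. Then

$$N_k(t+1)=N_{k-1}(t)+\Big\lceil\frac{N_k(t)-N_{k-1}(t)}{d}\Big\rceil.$$

The excess $z_k=N_k-k$ therefore satisfies

$$z_k(t+1)\le(1-1/d)\,z_{k-1}(t)+z_k(t)/d.$$

Induction on $t$ gives $z_k(t)\le md^k(2/d)^t$. Since $d\ge3$, this is at most $md^{\,n-t/3}$. After the stated number of rounds, $N_k\le k$ for all $k\le n$.

A stage that has been occupied stays occupied, and no row skips a stage. If a stage $k\le n$ were empty, all $m\ge n$ rows would be at earlier stages, which contradicts $N_{k-1}\le k-1$. Each of the first $n$ stages thus holds exactly one row. ∎

## 5. Worst-case matrices

We now construct matrices for each term of (1.1). Since $Q$ preserves lengths, a change in the length of a column bounds the backward error from below. Specifically, if one of $\|Ae_j\|^2$ and $\|\hat Re_j\|^2$ equals $1$ and the other equals $1+\xi$ with $\xi\geq0$, then

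$$\eta(A)\ge1-(1+\xi)^{-1/2}\ge\tfrac14\min\{\xi,1\}. \tag{5.1}$$

### 5.1. Steps that can be traced exactly

Let $\epsilon_l$ and $\epsilon_h$ be the powers of two with

$$\epsilon_l^2\in\{u_l/8,\ u_l/4\},\qquad \epsilon_h^2\in\{u_h/2,\ u_h\}.$$

As in Läuchli's example [8], their squares are lost when added to 1. Since $u_l\le1/100$, we also have $1\pm\epsilon_l\in\mathbb F_l$. Recall that a step changes only its pivot row and the rows in which $x$ is nonzero.

**Lemma 5.1.** *The formulas (2.1)–(2.2) have the following properties.*

*(a) Suppose $x$ has one nonzero entry $x_i$, and $|x_i|$ is a power of two. Then $|\sigma|=|x_i|$. If $i=1$, the step negates the pivot row. If $i>1$, it exchanges $y_1$ and $y_i$ up to signs, provided $y_1\pm y_i\in\mathbb F_l$.*

*(b) We have $|\sigma|=1$ if $x$ has exactly two nonzero entries, of moduli $1$ and $\epsilon_l$. The same holds if the first nonzero entry of $x$ is $\pm1$ and all later entries lie in $\{0,\pm\epsilon_h\}$.*

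*(c) Let $|t|$ be a power of two. Showing only the pivot row and the one other row in which $x$ is nonzero, we have*

$$\begin{aligned} x=(1,\epsilon_l):&\quad (0,t)\mapsto(-\epsilon_lt,\ t),\qquad (t,0)\mapsto(-t,\ -\epsilon_lt),\\ x=(\epsilon_l,1):&\quad (t,0)\mapsto(-\epsilon_lt,\ -t). \end{aligned}$$

*Changing signs in $x$ changes only signs in these outputs.*

*Proof.* In (a), formula (2.1) is exact. It gives $\beta=2$ and $v=e_1$ if $i=1$, and it gives $\beta=1$ and $v=e_1\pm e_i$ otherwise.

For (b), the number $\mathrm{fl}_h(1+\epsilon_l^2)$ lies in $[1,1+2\epsilon_l^2]$ and is cast down to 1. Also $\mathrm{fl}_h(1+\epsilon_h^2)=1$.

For (c), write $\epsilon=\epsilon_l$. If $x=(1,\epsilon)$, then $\beta=2$ and $v=(1,\epsilon/2)$. The only rounding in (2.2) is $\mathrm{fl}_l(t-\epsilon^2t/2)=t$.

If $x=(\epsilon,1)$, then $w=\beta=1+\epsilon$. Moreover $v=(1,1-\epsilon)$, because $1/(1+\epsilon)$ is within $u_l/4$ of $1-\epsilon$. Thus $\tau=(1+\epsilon)t$, and the only rounding is $\mathrm{fl}_l((1-\epsilon^2)t)=t$.

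Signs in $x$ affect only the signs of $\sigma$ and $v_2$. ∎

### 5.2. The number of columns

The term $nu_l$ appears in every scheme, even for a row permutation of a small perturbation of the identity padded with zero rows.

**Proposition 5.2.** *For every elimination scheme with $n\ge2$, there is a full rank $A$ with $\|Ae_n\|=1$ and $\|\hat Re_n\|^2=1+(n-1)\epsilon_l^2$. Hence $\mathcal E\ge nu_l/64$ if $nu_l\le1$.*

*Proof.* The rows of $A$ are $b=(\epsilon_l,\dots,\epsilon_l,1)$, the rows $e_1^\top,\dots,e_{n-1}^\top$, and $m-n$ zero rows. We choose their positions one at a time. Sort the steps by column, and let $b_k$ be $b$ with its first $k-1$ entries set to zero.

We claim that $b,e_1^\top,\dots,e_{k-1}^\top$ can be placed so that the following hold after columns $1,\dots,k-1$ have been processed, however the other $m-k$ rows are placed.

1. Up to signs, the rows at stage $k$ are $b_k$ and the $m-k$ unplaced rows. The position of $b_k$, and the bijection from the free input positions to the other positions at stage $k$, do not depend on the remaining placements.
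2. For each $i<k$, the last entry of row $\pi_i$ is $\pm\epsilon_l$.

For $k=1$, put $b$ anywhere. Now assume the claim for some $k<n$. If $b_k$ is not in row $\pi_k$, place $e_k^\top$ so that it arrives in row $\pi_k$. Otherwise place it in any free position. In both cases, column $k$ has exactly two nonzero entries among the rows at stage $k$, and one of them is in row $\pi_k$. That row is the pivot of every step for column $k$ that contains it.

A step that contains neither nonzero entry is the identity. A step that contains just one is an exact signed permutation of rows, by Lemma 5.1(a), because all entries involved lie in $\{0,\pm\epsilon_l,\pm1\}$. It leaves the nonzero entry in its pivot row, which stays at stage $k$. Since only $\pi_k$ stays at stage $k$ to the end, some step contains both entries.

Consider the first such step and a column $j>k$. The row $e_k^\top$ holds $0$ there, and the row $b_k$ holds a signed power of two $t$. By Lemma 5.1(c), the pivot row receives $\pm\epsilon_lt$ and the other row receives $\pm t$. So row $\pi_k$ ends in $\pm\epsilon_l$, and the other row moves to stage $k+1$ holding $b_{k+1}$ up to signs. The remaining steps for column $k$ at most negate row $\pi_k$.

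All these row movements are determined by column $k$, in which the unplaced rows vanish. This proves the claim for $k+1$.

For $k=n$, a single entry $\pm1$ remains at stage $n$, so $|\hat R[n,n]|=1$. Finally, apply (5.1) with $\xi=(n-1)\epsilon_l^2\ge nu_l/16$. ∎

### 5.3. The number of levels

**Proposition 5.3.** *For TSQR on any binary tree, there are full rank matrices with the following properties.*

*(a) $A^\top A=\hat Q^\top\hat Q=(1+L\epsilon_l^2)I$ and $|\hat R|=I$.*

*(b) $\|Ae_n\|^2=1+nL_1\epsilon_h^2$ and $|\hat R|=I$.*

*Proof.* Entries that we do not specify are zero.

(a) Put $I_n$ at the top of a deepest leaf. Its path to the root has $L$ side subtrees. Put $\epsilon_lI_n$ at the top of the first leaf of each. By Lemma 5.1(a), each side subtree returns $\epsilon_lI_n$ up to signs.

Step $k$ of a merge on the path sees entries of moduli $1$ and $\epsilon_l$, in row $k$ of the two triangles. Later columns vanish in these rows. By Lemma 5.1(b), each such merge returns $I_n$ up to signs.

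When $\hat Qe_k$ is formed, this step receives $(\pm1,0)$. By Lemma 5.1(c), it sends $\pm1$ down the path and $\pm\epsilon_l$ into the side subtree. All other steps at most change signs in this column. Thus $|\hat Q|=A$, and the columns of $A$ have disjoint supports.

(b) Put $I_n$ at the top of the first leaf. Its path has $L_1$ side subtrees. In the first leaf of each, set the first $n$ entries of the last column to $\epsilon_h$. This block is already triangular, and the subtree returns it up to signs.

In a merge on the path, steps $1,\dots,n-1$ only negate rows of the top triangle. Step $n$ sees $\pm1$ followed by $n$ entries $\pm\epsilon_h$. Lemma 5.1(b) gives $|\sigma|=1$. ∎

### 5.4. The size of the leaves

To attain the term $nm_0u_h$, a constant fraction of the steps of HQR must each lose order $m_0$ terms of a sum, and these losses must not cancel. We alternate two kinds of step. An odd step underestimates a norm and adds a spurious tail to the last column. The next step moves that tail exactly into $\hat R$, so that the same rows can be used again.

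**Proposition 5.4.** *Let $p\ge1$, let $d\le1/u_h$ be a power of four, and let $m\ge2p+1+d$. There is a full rank $A\in\mathbb F_l^{m\times(2p+1)}$ for which HQR returns an $\hat R$ with diagonal entries $\pm1$ and*

$$\|Ae_{2p+1}\|=1,\qquad\|\hat Re_{2p+1}\|^2=1+pd\epsilon_h^2.$$

*Proof.* Let $g$ be the unit vector with entries $d^{-1/2}$ in rows $2p+2,\dots,2p+1+d$, and put $\mu=\epsilon_h\sqrt d$. Define

$$g_k=g-\sum_{i=1}^{k-1}e_{2i},\qquad o_k=e_{2k-1}+e_{2k-5}+e_{2k-9}+\cdots,$$

where only positive indices are included, so that $o_0=0$. The columns of $A$ are

$$a_{2k-1}=e_{2k+1}+\mu g_k-\mu^2o_{k-1},\qquad a_{2k}=g_k-\mu o_k\qquad(1\le k\le p),\qquad a_{2p+1}=e_1.$$

Every nonzero entry is a signed power of two.

*The computed transformations.* We show by induction that each of the first $2p$ steps has $\sigma=-1$ and $\beta=1$, with HH vectors

$$v^{(2k-1)}=e_{2k-1}+e_{2k+1}+\mu g,\qquad v^{(2k)}=e_{2k}+g.$$

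For $i\le k$, exactly one of the indices $2i-1$ and $2i+1$ occurs in $o_k$. It follows that, for $i<j\le2p$, the nonzero terms of $\langle v^{(i)},a_j\rangle$ are one term $-\theta$ followed by $d$ terms $\theta/d$, where $\theta\in\{1,\mu,\mu^2\}$. All partial sums lie in $\mathbb F_h$, so the result is exactly zero. Column $j$ therefore reaches step $j$ unchanged.

The part of $a_{2k-1}$ on and below the diagonal is $e_{2k+1}+\mu g$. Its computed norm is 1 by Lemma 5.1(b). The corresponding part of $a_{2k}$ is $g$, whose norm is computed exactly. Both have a zero pivot entry, so (2.1) gives the stated quantities.

*The last column.* Suppose that before step $2k-1$ its part in rows $2k-1,\dots,m$ is $se_{2k-1}$, where $s=\pm1$. This holds for $k=1$. The next two steps evaluate (2.2) without rounding and give

$$se_{2k-1}\ \longmapsto\ -se_{2k+1}-s\mu g\ \longmapsto\ s\mu e_{2k}-se_{2k+1}.$$

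The last column of $\hat R$ thus has $p$ entries $\pm\mu$, one entry $\pm1$, and zeros elsewhere.

*The rank.* Since $a_{2p+1}=e_1$, it suffices to show that $\sum_{j\le2p}\alpha_ja_j$ vanishes in rows $2,\dots,m$ only for $\alpha=0$. Put $c_k=\alpha_{2k}+\mu\alpha_{2k-1}$. The support of $g$ and rows $2,4,\dots,2p-2$ give $\sum_{k>i}c_k=0$ for $0\le i<p$. Hence every $c_k$ is zero. If $k$ were the largest index with $\alpha_{2k-1}\ne0$, then row $2k+1$ of the sum would equal $\alpha_{2k-1}$, a contradiction. ∎

For example, take uniform fp32 arithmetic, so that $\epsilon_h=2^{-12}$, with $p=2^{10}$ and $d=2^{14}$. This gives an $18433\times2049$ matrix whose last column has length $1$, while the last column of $\hat R$ has length exactly $\sqrt2$. The backward error exceeds $0.41$, and $mnu\approx2.25$.

### 5.5. Sharpness of the backward error bound

We gather these constructions into one statement.

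**Theorem 5.5.** *Let $2\le n\le m_0$ and $B\le1/100$. For TSQR on any binary tree,*

$$\frac{(n+L)u_l+n(m_0+L_1)u_h}{750}\le\mathcal E\le70B.$$

*In particular, $B/750\le\mathcal E\le70B$ for balanced trees, for flat trees, and for HQR, where $L=0$ and $m_0=m$.*

*Proof.* The upper bound is Theorem 4.2. Propositions 5.2 and 5.3, together with (5.1), give

$$nu_l\le64\,\mathcal E,\qquad Lu_l\le32\,\mathcal E,\qquad nL_1u_h\le8\,\mathcal E.$$

It remains to show that $nm_0u_h\le640\,\mathcal E$. We specify some leading columns in the first leaf and make them zero in all other leaves. The diagonal entries produced by the first leaf in these columns will be $\pm1$, so the merges only change signs there, by Lemma 5.1(a).

If $n\le4$, use the first column $(1,\epsilon_h,\dots,\epsilon_h)^\top$. Then (5.1) applies with $\xi=(m_0-1)\epsilon_h^2\ge nm_0u_h/16$.

If $n\ge5$, use Proposition 5.4 with $p=\lfloor(n-1)/4\rfloor\ge n/8$. Let $d$ be the largest power of four not exceeding $m_0-2p-1$. Since $m_0-2p-1\ge2m_0/5$, we have $d>m_0/10$. Then $\xi=pd\epsilon_h^2\ge nm_0u_h/160$.

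Adding the four inequalities completes the proof. ∎

**TSQR and HQR worst-case comparison.** Take a balanced tree with $L\le n$, and assume $nu_l+mnu_h\le1/200$. Then $n(M+m_0)u_h\le B\le2n(M+m_0)u_h$. Theorem 5.5 gives, up to absolute constants,

$$\frac{\mathcal E_{\mathrm{HQR}}}{\mathcal E_{\mathrm{TSQR}}}\asymp\frac{M+m}{M+m_0}.$$

In this range the worst case of TSQR is never more than a constant times that of HQR. The two have the same order when $m\le M$. TSQR is better by a factor of order $m/M$ when $m_0\le M\le m$. By contrast, (3.1) suggests that TSQR is worse by a factor $L+1$ when $m\le M$.

### 5.6. Loss of orthogonality

The factor $n^{1/2}$ in (4.2) comes from a norm inequality. The next example shows that it also occurs.

**Proposition 5.6.** *Let $3\le n\le m_0$ and $n^{3/2}u_l\le1/4$. For TSQR on any binary tree, including HQR, some full rank $A$ gives*

$$\|\hat Q^\top\hat Q-I\|_2\ge10^{-5}n^{3/2}u_l.$$

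*Proof.* Let $d$ be the largest power of four with $3d\le n$, so that $d>n/12$. Let $H$ be the $d\times d$ Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$, with $H=1$ if $d=1$. This matrix is orthogonal, its entries are $\pm d^{-1/2}$, and its column sums are 1. Let $\rho$ be the power of two with $\rho^2\sqrt d\in\{u_l/8,u_l/4\}$. The first $2d$ columns of $A$ consist of

$$\begin{bmatrix}I_d&0\\0_{d\times d}&0\\ \rho\mathbf 1\mathbf 1^\top&H\end{bmatrix}$$

at the top of the first leaf, and zeros elsewhere. Write $f_j$ for column $d+j$ of $A$.

*The first $d$ leaf steps.* We claim that before step $k\le d$, the block $H$ and rows $k,\dots,2d$ are unchanged. We also claim that the third block of columns $k,\dots,d$ has all entries equal to a number $\rho_k$ with

$$\rho-(k-1)d\rho^3\le\rho_k\le\rho.$$

Since $d^2\rho^2\le1/16$, this implies $\rho_k\ge\rho/2$.

Assume the claim for $k$. Monotonicity of rounding gives $1\le|\sigma|\le2$, $2\le w\le3$, and $1\le\beta\le2$. The HH vector is $e_k$ plus a constant $\zeta\in[\rho/8,\rho/2]$ on the third block.

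For a column $j$ with $k<j\le d$, monotonicity puts the computed inner product in $[0,d\rho^2/2]$. Hence $0\le\mathrm{fl}_l(\tau\zeta)\le d\rho^3/2$. The rounding error of a subtraction is at most the amount subtracted, so $\rho_k-d\rho^3\le\rho_{k+1}\le\rho_k$.

Now apply the step to a vector that is zero in row $k$ and equals $f_j$ on the third block. The exact inner product is $\zeta$, and the summation error is at most $2d^{3/2}u_h\zeta\le\zeta/2$. Therefore

$$\rho/16\le\tau\le2\rho,\qquad 0\le\mathrm{fl}_l(\tau\zeta)\le\rho^2\le\tfrac14u_ld^{-1/2}. \tag{5.2}$$

The update of every entry $\pm d^{-1/2}$ is lost, while row $k$ receives $-\tau$. This proves the claim for $k+1$, and it shows that $H$ is still unchanged after step $d$.

*The next $d$ leaf steps.* Step $d+j$ computes $\sigma=-1$, $\beta=1$, and $v=e_{d+j}+f_j$ exactly. Its computed inner product with $f_i$ is exactly zero for $i\ne j$.

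*Forming $\hat Q$.* The merges only change the sign of $e_{d+j}$. Leaf step $d+j$ maps $e_{d+j}$ to $-f_j$, and steps $d+j-1,\dots,d+1$ leave this vector unchanged. By (5.2), each step $k\le d$ preserves the third block and places a number at least $\rho/16$ in row $k$.

Up to column signs and zero rows, columns $d+1,\dots,2d$ of $\hat Q$ are therefore $\begin{bmatrix}T\\-H\end{bmatrix}$, where every entry of the $d\times d$ matrix $T$ is at least $\rho/16$. Their Gram matrix is $I+T^\top T$. Hence

$$\|\hat Q^\top\hat Q-I\|_2\ge\|T\|_2^2\ge\frac{d^2\rho^2}{256}\ge\frac{d^{3/2}u_l}{2048}\ge10^{-5}n^{3/2}u_l.\qquad∎$$

**Theorem 5.7.** *Let $3\le n\le m_0\le M$ and $n^{1/2}B\le1/100$. For TSQR on any binary tree, up to absolute constants,*

$$\sup_A\|\hat Q^\top\hat Q-I\|_F\asymp n^{1/2}(n+L)u_l.$$

*Proof.* The hypotheses give $B\le2(n+L)u_l$, so the upper bound follows from Theorem 4.2 and (4.2). Propositions 5.6 and 5.3(a) give the lower bounds $10^{-5}n^{3/2}u_l$ and $n^{1/2}Lu_l/8$. ∎

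### 5.7. The most accurate elimination scheme

Finally, we ask how much a different order of eliminations could gain.

**Theorem 5.8.** *Let $m\ge n\ge2$, and suppose that*

$$B_*=\Big(n+\frac{\log m}{\log 3M}\Big)u_l\le\frac1{500}.$$

*Every elimination scheme has $\mathcal E\ge B_*/96$. The greedy scheme of section 4.3 has $\mathcal E\le850B_*$.*

*Proof.* The greedy scheme has at most $3.5(n+\log_{3M}m)$ rounds, and these form a schedule with $\omega_{d_t}=4u_l$. Lemma 4.1 gives $\mathcal E\le e^{490B_*}-1\le850B_*$.

For the lower bound, Proposition 5.2 gives $nu_l\le64\,\mathcal E$. It remains to prove that $u_l\log_{3M}m\le32\,\mathcal E$.

The steps of size at least two for column 1 form an ordered tree whose leaves are the $m$ rows. A step has one child for each row in its list, namely the last such step on that row, or the row itself if there is none. Each subtree is *represented* by its one row that remains at stage 1.

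Give length $\max\{1,j/M\}$ to the edge from a node to a child that has $j$ later siblings. We have the Kraft-type inequality

$$\sum_{j\ge0}(3M)^{-\max\{1,j/M\}}\le\frac{M}{3M}+\frac{M}{3M-1}<1.$$

By induction, a subtree whose longest path has length $\ell$ has at most $(3M)^\ell$ leaves. Some path from a leaf to the root therefore has length at least $\log_{3M}m$.

We build the first column along this path. Put 1 at its leaf. At each node of the path, let $j$ count the later siblings of the child on the path.

* If $j\ge M$, put $\epsilon_h$ in the representative row of each of these $j$ siblings.
* If $j<M$, put $\epsilon_l$ in the representative row of any one sibling.

All other entries are zero. Each node adds at least $\frac18u_l\max\{1,j/M\}$ to the squared norm, so

$$\|Ae_1\|^2\ge1+\tfrac18u_l\log_{3M}m.$$

By Lemma 5.1(a), the side subtrees and any steps of size one only change signs. By Lemma 5.1(b), every step on the path returns $\pm1$. Thus $\|\hat Re_1\|=1$, and (5.1) completes the proof. ∎

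If $L\le n$ and $m_0\le M$, then $B\le4nu_l\le4B_*$. Under the hypothesis of Theorem 5.8, TSQR is then optimal up to an absolute constant.

Table 2 summarizes the results for HQR and TSQR.

| Quantity | Earlier upper bound [7, 10, 12] | Worst case |
|---|---|---|
| HQR, backward error | $nu_l+mnu_h$ | $nu_l+mnu_h$ |
| TSQR, backward error, uniform | $n(m_0+nL)u$ | $n(m_0+L)u$ |
| TSQR, backward error, mixed | $(L+1)nu_l+n(m_0+nL)u_h$ | $(n+L)u_l+n(m_0+L)u_h$ |
| TSQR, $\lVert\hat Q^\top\hat Q-I\rVert_F$, $m_0\le M$ | $(L+1)n^{3/2}u_l$ | $n^{1/2}(n+L)u_l$ |

*Table 2. Orders of magnitude for balanced trees, under the hypotheses of Theorems 5.5 and 5.7.*

## 6. Conclusion

A level of TSQR adds only about as much to the worst-case error as a single HH transformation of size $n+1$. This replaces the product $nL$ in the known low precision bound by $n+L$, and explicit matrices show that no term of the new bound can be removed for balanced or flat trees. It also gives a rule for choosing the number of levels. When $n\le M$, take leaves with at most $M$ rows. Further levels do not change the order of the worst-case error while $L\le n$.

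These are worst-case statements with unoptimized constants, and they do not predict the errors on typical inputs. For fp16, the hypothesis $B\le1/100$ requires $n+L\le20$, although the identities in Propositions 5.2–5.4 need no such restriction. The lower bounds use round-to-nearest and the formulas (2.1)–(2.2), and those involving $u_h$ also use left-to-right summation. We have not analyzed variants that apply WY representations.
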